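\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title{Non-geometric Utility Ghost with non-voters:\\ Low turnout turns a narrow lead into a landslide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Districts are balanced by population, but much of the population does not vote.
We ask what this does to Utility Ghost, the redistricting game of Mixon and Villar, in an idealized setting: there are no geometric constraints, districts are large, and tied districts are shared equally.
Suppose that fewer than half of the residents vote, each party has at least two districts' worth of voters, and the vote margin is below an explicit bound that is linear in the number of districts.
Then we solve the game exactly: the margin in seats is half the margin in individual votes, rounded in favor of the first player.
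By contrast, if at least two thirds of the residents vote, then a lead of half a district's population yields a margin of at most three seats.
\end{abstract}

\section{Introduction}

Voting districts in the United States are drawn to contain equal numbers of residents, a practice that the Supreme Court upheld in \textit{Evenwel v.\ Abbott}~\cite{Evenwel}.
Many of these residents are ineligible to vote, and many others stay home.
We use \textbf{turnout} to mean the fraction of all residents who vote.
In this sense, turnout was about 48 percent in the 2020 presidential election and about one third in the 2022 midterms.
Non-voters take up room in a district without affecting who wins it, which makes them useful to a mapmaker.
Bouton, Genicot, Castanheira and Stashko~\cite{BoutonEtal} describe how a lone gerrymanderer exploits differences in turnout, and Veomett~\cite{Veomett} shows how such differences distort the efficiency gap.

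One response to gerrymandering is to have the two parties draw the map together by playing a game, such as the I-cut-you-freeze protocol of Pegden, Procaccia and Yu~\cite{PegdenPY}.
In \textit{Utility Ghost}, due to Mixon and Villar~\cite{MixonV}, the parties alternately assign one unit of population to a district.
The existing theory treats the non-geometric case in which every unit is a voter.
Mixon and Villar prove that equally popular parties split an even number of sufficiently large districts evenly.
Liang and Amenta~\cite{LiangA} allow unequal parties.
They show that when districts have size $2m+1$, a minority that moves first and has $2q(m+1)$ voters can carry $q$ districts, and they bound the minority's seats from above using a cracking strategy.
By their result, the tie is stable: a narrow lead in votes can produce only a narrow lead in seats.

In this paper, we ask whether the tie remains stable when some residents do not vote.
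The answer depends on turnout.
Consider $k$ districts, each with more than $20k$ residents and no geometric constraints.
When turnout $t$ is at least $2/3$, we show that Liang and Amenta's guarantee essentially survives.
When $t<1/2$, it fails badly.
Provided each party has two districts' worth of voters, \emph{every two votes of lead add one seat to the margin}, at least until that margin reaches $(1-2t)k-6$.
This gives the exact value of the game in that range.
Once the lead reaches $2k$ votes, the minority's share of the seats lies between $3/2$ and $2$ times its share of the whole population, up to an error that vanishes as $k$ grows.
Section~2 defines the game and gives examples, Section~3 states and proves the results, and Section~4 describes what remains open.

\section{Utility Ghost and non-voters}

We add a third color to the balls-and-bins model of~\cite{MixonV}.
There are $k$ bins (districts), each of capacity $c=2m+1$, and there are $n=kc$ balls (residents).
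Of these, $B$ are black, $W$ are white, and $G$ are gray.
Black and white balls represent voters, and we call them \textbf{colored}.
Gray balls represent non-voters.
Two players, Black (he) and White (she), alternately put an unused ball \emph{of any color} into a bin that is not full, until no balls remain.
Either player may be the one to start.

The \textbf{lead} $x_i$ of bin $i$ is its number of black balls minus its number of white balls, and the bin is \textbf{tied} if $x_i=0$.
At the end of the game, Black carries the bins with positive lead and White carries those with negative lead.
A tied bin is worth half a seat to each, as it would be if ties were settled by a coin toss.
Thus Black maximizes, and White minimizes, the \textbf{seat margin} $M$.
We write
\[
M=\sum_{i=1}^k\sgn(x_i),\qquad
D=B-W,\qquad
t=\frac{B+W}{n},\qquad
w=\frac{W}{n},
\]
so that $D$ is the vote margin and $t$ is the turnout.
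The case $G=0$ is the game studied in~\cite{MixonV,LiangA}.

To see why a seat of margin might cost two votes, suppose that the white balls are gone, four black balls remain, and every bin is tied with plenty of room.
Black spreads his voters out, while White packs them into bins that she has already lost.
The leads evolve as follows:
\[
\begin{array}{|c|c|c|}\hline 0&0&0\\ \hline\end{array}
\xrightarrow{\text{Black}}
\begin{array}{|c|c|c|}\hline 1&0&0\\ \hline\end{array}
\xrightarrow{\text{White}}
\begin{array}{|c|c|c|}\hline 2&0&0\\ \hline\end{array}
\xrightarrow{\text{Black}}
\begin{array}{|c|c|c|}\hline 2&1&0\\ \hline\end{array}
\xrightarrow{\text{White}}
\begin{array}{|c|c|c|}\hline 2&2&0\\ \hline\end{array}
\]
The issue is whether such an endgame can be forced.
At high turnout, White can put about half of the bins out of reach before her voters run out.
At low turnout, Black can use up her voters first.

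\subsection{Redistricting a state house}

Take a hypothetical state with $k=99$ districts of $c=59{,}533$ residents, roughly the dimensions of the Wisconsin State Assembly.
The theorems in the next section give the following outcomes under optimal play, whoever starts:
\[
\begin{array}{c|c|c|c}
W&\text{turnout}&\text{vote margin }D&\text{seat margin }M\\ \hline
1{,}000{,}000&34\%&0&0\\
1{,}000{,}000&34\%&10&5\\
1{,}000{,}000&34\%&50&25\\
2{,}000{,}000&68\%&50&\text{at most }3\\
2{,}000{,}000&69\%&50{,}000&\text{at most }3
\end{array}
\]
In the third row, a lead of fifty votes out of two million splits the chamber $62$--$37$.

\section{Theory}

Our first theorem solves the game for narrow leads at low turnout.
The second covers high turnout and large leads.

\begin{theorem}[Main result]
\label{thm.main}
Suppose $m\geq10k$, $B\geq W\geq2c$, and $D/2\leq(1-2t)k-6$.
Then under optimal play,
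\[
M=\begin{cases}
\lceil D/2\rceil&\text{if Black moves first,}\\
\lfloor D/2\rfloor&\text{if White moves first.}
\end{cases}
\]
\end{theorem}

\begin{theorem}
\label{thm.bounds}
Suppose $m\geq10k$ and $B\geq W$.
The following hold under optimal play, whoever moves first:
\begin{itemize}
\item[(a)]
$M<\max\{(1-3w)k,\,D/c\}+3$.
In particular, if $t\geq2/3$, then $M<\frac{3D}{2c}+3$.
\item[(b)]
If $D\geq2k$ and $(1-4w)k\geq6$, then $M\geq(1-4w)k-3$.
\item[(c)]
If $B>3W+2k$ and $w\leq1/8$, then $M\geq\big(1-\frac{3w}{1-4w}\big)k-1$.
\end{itemize}
\end{theorem}

White's share of the seats is $(k-M)/(2k)$.
For fixed $t<1/2$ and $D\geq2k$, parts (a) and (b) place this share between $3w/2$ and $2w$, up to $O(1/k)$.
Taking $w$ small in (c) shows that the constant $3/2$ cannot be increased.

Both halves of Theorem~\ref{thm.main} come from a single lemma, in which $D$ may be negative.
Put $\theta=0$ if Black moves first and $\theta=-1$ otherwise.

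\begin{lemma}
\label{lem.main}
Suppose $m\geq10k$ and $L:=k-4W/c\geq6$.
Suppose also that either $D\geq2k$, or else $D\geq-2k$ and $\min\{B,W\}\geq2c$.
Then Black can force
\[
M\geq\min\Big\{\frac{D+\theta}{2},\,L-3\Big\}.
\]
\end{lemma}

We assume these hypotheses until the lemma is proved.
We measure Black's progress by the potential
\[
\Phi=\sum_{i=1}^k\varphi(x_i),\qquad\varphi(x)=2\sgn(x)-x.
\]
Initially $\Phi=0$, and once every colored ball has been played, $\Phi=2M-D$.
Note that $\varphi(0)=\varphi(2)=0$, $\varphi(1)=1$, and $\varphi(x)\geq-1$ for all $x\leq2$.
A gray ball leaves $\Phi$ unchanged.
The following moves raise $\Phi$ by $1$:
\begin{itemize}
\item a black ball in a bin with lead $-1$ or $0$;
\item a white ball in a bin whose lead is neither $0$ nor $1$.
\end{itemize}
Every other colored move lowers $\Phi$ by $1$.
A move by White that lowers $\Phi$ is called a \textbf{threat}.
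Black will usually answer a threat in the bin where it was made, in the spirit of Milnor's treatment of sums of games~\cite{Milnor}.

The \textbf{opening} consists of those turns of Black at which both a black ball and a white ball are available.
During the opening, Black follows Table~\ref{table.black}.
He designates at most one bin at a time as the \textbf{sink}, a place to waste white balls.
Initially there is no sink.
A bin is \textbf{ordinary} if it is neither full nor the sink, and it is \textbf{roomy} if it holds at most $m$ balls.
Each prescribed move is legal, since both colors are available and the chosen bin is not full.
A sink is replaced only when it is full, so a bin that stops being ordinary is never ordinary again.

\begin{table}[t]
\begin{framed}
If there is no sink yet, and White has just put a white ball in a bin containing no other colored ball, then that bin becomes the sink and Black skips rule 1 on this turn.
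Black applies the first rule that fits:
\begin{enumerate}
\item
(\textbf{Undo}) If White's last move was a threat and its bin is not full, play the opposite color in that bin.
\item
(\textbf{Claim}) If some ordinary bin is tied, play black in such a bin.
\item
(\textbf{Dump}) Play white in the sink.
If there is no sink or the sink is full, first make any non-full bin the sink.
\end{enumerate}
\end{framed}
\caption{\label{table.black}Black's strategy while both colors are available.}
\end{table}

\begin{lemma}
\label{lem.invariants}
The following hold at the start of the game and after each of Black's opening moves:
\begin{itemize}
\item[(i)]
Ordinary bins have lead $0$ or $1$, a non-full sink has lead at most $1$, and full bins have lead at most $2$.
\item[(ii)]
An ordinary bin that had lead $1$ after an earlier move of Black still has lead $1$.
\end{itemize}
Furthermore, Black makes at most $W+k$ opening moves.
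\end{lemma}

\begin{proof}
We use induction.
A colored move by White in an ordinary bin either changes its lead from $0$ to $1$ or is a threat.
Black undoes such a threat unless the bin has just become full or become the sink.
A move that brings the sink to lead $2$ is also a threat, and it is undone unless it fills the sink.
Claims change a lead from $0$ to $1$, and dumps lower the lead of the sink.
This gives (i) and (ii).

By (ii) and the priority of rule 1, no bin is claimed twice.
Each dump uses a white ball, and so does each pair consisting of a threat and its undo.
Hence there are at most $k$ claims and at most $W$ other moves.
\end{proof}

Since $2(W+k)+1<n$, Black eventually has a turn at which black or white is unavailable.
Let $X$ denote the position at the first such turn.
At most $2W+2k+1$ balls have been played in $X$.
Also, (i) holds in $X$ except possibly in the bin where White last played.
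In particular, all leads in $X$ are at most $2$, and ordinary bins have lead at least $-1$.

Low turnout enters through the following count.
Consider any position with $N\leq2W+6k+1$ balls, $f$ full bins and $r$ roomy bins.
Then $N\geq fc+(k-r-f)c/2$, and $6k+1<c/2$, so
\begin{equation}
\label{eq.count}
k-2f\geq r-f\geq k-\frac{2N}{c}>L-1\geq5.
\end{equation}

If Black runs out of voters first, he will need a bin in which to waste White's surplus.
The next lemma says that he either has one already or has potential to spare.

\begin{lemma}
\label{lem.credit}
We have $\Phi(X)\geq\theta$.
If $\min\{B,W\}\geq2c$, then either $\Phi(X)\geq\theta+2$, or some roomy bin has lead $-1$ in $X$.
\end{lemma}

\begin{proof}
First suppose Black dumps at some point in the opening.
By Lemma~\ref{lem.invariants}, every ordinary bin has lead $1$ after that move and after each of his later opening moves.
At most $f+1$ bins are not ordinary, so \eqref{eq.count} gives $\Phi\geq k-2(f+1)\geq4$ after his last opening move.
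Thus $\Phi(X)\geq3$, and we are done.

Now suppose Black never dumps, so that each of his moves raises $\Phi$ by $1$.
Let $\gamma$ be the number of White's gray moves plus twice the number of her colored moves that are not threats.
Then $\Phi(X)=\theta+\gamma\geq\theta$.
It remains to treat the case in which $\min\{B,W\}\geq2c$ and $\gamma\leq1$.
Here, all of White's moves are threats, except for at most one gray move.

\textbf{Case I:} White at some point puts a white ball in a bin with no other colored ball.
Consider the first such move, which creates a bin with lead $-1$.
Either this is the last move before $X$, or the bin becomes the sink.
No threat can be made in a bin with lead $-1$, and Black does not dump, so the bin receives no further colored ball.
In $X$, it has lead $-1$ and at most two balls, as desired.

\textbf{Case II:} White never makes such a move.
Then there is no sink.
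A black ball in a bin with no other colored ball is not a threat, so the first colored ball in any bin comes from a claim.
Black claims only on the first move of the game, after a gray move, or after a threat that fills a bin.
A claimed bin with no gray ball holds an odd number of balls after each of Black's moves, and since $c$ is odd, White cannot fill it.
At most one bin contains a gray ball, so there are at most three claims in total.
Each claimed bin has lead between $-1$ and $2$, and therefore holds at most $m+1$ balls of either color.
Since $3(m+1)<2c$, neither color is exhausted in $X$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.main}]
Black follows Table~\ref{table.black} until $X$ is reached.
He moves first from $X$, and each of White's moves lowers $\Phi$ by at most $1$.
If $\Phi\geq\theta$ once the colored balls are gone, then $M\geq(D+\theta)/2$.

\textbf{Case I:} No white ball remains in $X$.
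Then leads can no longer decrease.
For as long as he can, Black plays black in a non-full bin with lead $-1$ or $0$.
There are at most $2k$ such moves, and each raises $\Phi$.
If he stops because the black balls are gone, then $\Phi\geq\Phi(X)\geq\theta$.
Otherwise, he stops at a position in which every ordinary bin has positive lead.
At most $2W+6k+1$ balls have been played, so \eqref{eq.count} gives $M\geq k-2(f+1)>L-3$.

\textbf{Case II:} There remain $R\geq1$ white balls in $X$, and hence no black balls.
Then $R=\sum_ix_i-D\leq2k-D$.
This rules out $D\geq2k$, and so $\min\{B,W\}\geq2c$ and $R\leq4k$.
By \eqref{eq.count}, there is a roomy bin.
Black selects one with the smallest lead, say $x$, and plays white in it until the white balls are gone.
This is legal because the bin has room for more than $8k$ balls.
Its lead can only decrease, and Black's moves raise $\Phi$ except when they are made at lead $0$ or $1$.
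If he makes $s$ such exceptional moves, then the final potential is at least $\Phi(X)-2s$.
We check that this is at least $\theta$:
\begin{itemize}
\item
If $x\leq-1$, then $s=0$ and $\Phi(X)\geq\theta$.
\item
If $x=0$, then $s\leq1$, and $\Phi(X)\geq\theta+2$ by Lemma~\ref{lem.credit}.
\item
If $x\geq1$, then $s\leq2$.
In $X$, roomy bins have $\varphi=1$, full bins have $\varphi\geq-1$, and the other bins have $\varphi\geq0$.
The only possible exceptions are the sink and the bin where White last played, each of which falls short by at most $1$.
By \eqref{eq.count}, $\Phi(X)\geq r-f-2\geq4\geq\theta+4$.
\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The hypotheses give $0\leq D\leq2k$, along with
\[
k-\frac{4W}{c}\geq(1-2t)k\geq\frac D2+6,
\qquad
k-\frac{4B}{c}=(1-2t)k-\frac{2D}{c}\geq6.
\]
Lemma~\ref{lem.main} therefore applies to Black, and with the colors exchanged, it applies to White.
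If Black moves first, then he can force $M\geq D/2$, while White can force $-M\geq(-D-1)/2$.
If White moves first, then he can force $M\geq(D-1)/2$, while she can force $-M\geq-D/2$.
The result follows since $M$ is an integer.
\end{proof}

Next, we show how White can use non-voters to protect her bins against a lead of any size.
For a bin holding $\omega$ white, $g$ gray and $\beta$ black balls, let $y=\omega-\beta$ be White's advantage, let $e=c-\omega-g-\beta$ be the remaining room, and define the \textbf{score}
\[
p=3\omega+g-\beta=c+2y-e.
\]
The bin is \textbf{locked} if $y>e$, or equivalently, if $2\omega+g>c$.
A locked bin stays locked, and White carries it.

\begin{lemma}
\label{lem.white}
Suppose the positive integers $q$ and $a$ satisfy
\[
q\leq\frac k2,\qquad
\frac{c+2}{3}\leq a\leq m+1,\qquad
W\geq q(2a+1),\qquad
W+G\geq2q(c-a+1).
\]
Then White can carry $q$ bins, whoever moves first.
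\end{lemma}

A \textbf{round} consists of a move by Black and White's reply.
If White starts, her first move is a round by itself.
White gradually selects $q$ bins as \textbf{targets}.
The \textbf{cost} of a target is the number of white balls played, by either player and in any bin, during the completed rounds in which White played in that target.
An unlocked target is \textbf{young} if its cost is less than $2a$, and \textbf{mature} otherwise.
White follows Table~\ref{table.white}.
Rule 3 adapts the way empty bins are secured in~\cite{MixonV,LiangA}.

\begin{table}[t]
\begin{framed}
Until there are $q$ locked targets, White applies the first rule that fits:
\begin{enumerate}
\item If Black just played in a target that is still young, play white there.
\item If Black just played black in a mature target, play a filler there.
\item If there are fewer than $q$ targets, play white in an empty bin, which becomes a target.
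\item If there is a young target, play white in one.
\item Play a filler in a mature target.
\end{enumerate}
\end{framed}
\caption{\label{table.white}White's strategy for carrying $q$ bins. A ``filler'' is a gray ball if one is available, and a white ball otherwise.}
\end{table}

\begin{proof}[Proof of Lemma~\ref{lem.white}]
We first show that, for as long as White is able to follow the table, the following hold after each round:
\begin{itemize}
\item[(i)]
Every young target has either $y\geq2$, or $y=1$ with $e$ even, and its score is at least $3/2$ times its cost.
\item[(ii)]
Every mature target has score at least $c+2$.
\end{itemize}
A new target has $y=1$, $e=2m$, score $3$, and cost at most $2$.
Consider a round that changes a young target without locking it.
If Black plays black there, then White plays white there, so $y$ and the parity of $e$ are unchanged, the score rises by $2$, and the cost rises by $1$.
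In every other case, $y$ rises by at least $1$, the score by at least $3$, and the cost by at most $2$.
This proves (i), and it shows that a target matures with score at least $3a\geq c+2$.
By rule 2, the score of a mature target does not fall over a round, which proves (ii).

Now we check that a suitable bin is always available.
An unlocked target has $e\geq y$.
If it is young, then (i) gives $e\geq2$.
If it is mature, then (ii) gives $2y\geq e+2\geq y+2$, so again $e\geq2$.
Either way, it still has room after Black's next move.
While there are fewer than $q$ targets, every move of Black outside the targets is followed by rule 3.
So when White needs her $i$th target, at most $2i-1<k$ bins are nonempty.

Finally, we check that a suitable ball is available.
Whenever White is told to play in a bin, that bin satisfies $2\omega+g\leq c$.
If it is empty or young, then all of her previous moves there were white, and they number at most $m\leq c-a$.
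If it is mature, then she put at least $a$ white balls in it before it matured, so her previous moves there number at most $\omega+g\leq c-a$.
Hence the table is consulted in at most $q(c-a+1)$ rounds.
At each of these turns, fewer than $2q(c-a+1)\leq W+G$ balls have been played, so a filler is available.

Suppose that rule 1, 3 or 4 calls for a white ball and none remains.
Then a gray ball remains, so all earlier fillers were gray, and the rounds that used rule 2 consumed no white ball.
Rule 5 has not yet been used, because rules 1, 3 and 4 never apply after it.
Thus every white ball from a completed round was added to the cost of a new or young target.
It follows that each target has cost at most $2a+1$, while the bin in which White is to play has cost at most $2a-1$ (zero if it is new).
Including Black's latest move, at most $(q-1)(2a+1)+2a<W$ white balls have been played, a contradiction.
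So White can follow the table until $q$ targets are locked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.bounds}]
(a)
Put $Q=\min\{3W,2W+G\}/(2c)$ and $q=\lfloor Q-1/2\rfloor$.
Since $2W+G=n-D$, we have $Q\leq k/2$ and
\[
k-2q<k-2Q+3=\max\{(1-3w)k,\,D/c\}+3.
\]
It suffices to show that White can carry $q$ bins, and we may assume $q\geq1$.
We apply Lemma~\ref{lem.white} with
\[
a=\min\Big\{m+1,\Big\lfloor\frac{W-q}{2q}\Big\rfloor\Big\}.
\]
Clearly $W\geq q(2a+1)$.
From $3W\geq(2q+1)c$ and $c>40q$, we get $W/(2q)>c/3+6$, and so $a\geq(c+2)/3$.
If $a=m+1$, then $2q(c-a+1)=2qa\leq W$.
Otherwise $2qa>W-3q$, and
\[
2q(c-a+1)<2qc+5q-W\leq(2q+1)c-W\leq W+G.
\]
This verifies the hypotheses of the lemma.
If $t\geq2/3$, then $G\leq(B+W)/2$, so $(1-3w)k=(B+G-2W)/c\leq3D/(2c)$, which gives the second statement.

(b)
Apply Lemma~\ref{lem.main}, noting that $L=(1-4w)k$ and $(D+\theta)/2\geq k-1/2\geq L-3$.

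(c)
We may assume $k\geq2$.
Black begins with a version of the cracking strategy from~\cite{LiangA}.
Define the \textbf{weight} of a bin to be $3\omega+g+\beta$.
While white balls remain, Black plays white in a bin of least weight.
This stage ends at his first turn with no white ball available.
White makes at most $W+1$ moves during the stage, so the total weight never exceeds $4W+1$.
The least weight is therefore at most $4wc+1<c$.
Hence Black's moves are legal, and each leaves its bin with weight at most $4wc+4$.

Suppose Black makes $u$ moves in this stage.
Then White makes at most $u+1$ moves, of which $W-u$ are white.
Thus $u\geq(W-1)/2$, and the weight she contributes is at most $(u+1)+2(W-u)\leq\frac32(W+1)$.
Call a bin \textbf{heavy} if it ends the stage with weight at least $c-1$.
White contributed weight at least $(1-4w)c-5$ to each heavy bin, so the number $H$ of heavy bins satisfies
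\[
2H\leq\frac{3(W+1)}{(1-4w)(c-10)}
\leq\frac{3wk}{1-4w}+\frac{6+7.5k}{c-10}
\leq\frac{3wk}{1-4w}+1,
\]
where we used $w\leq1/8$, $c\geq20k+1$ and $k\geq2$.

We finish by showing that Black can carry every other bin, so that $M\geq k-2H$.
Such a bin has score at most $c-2$, that is, $e\geq2(y+1)$.
Call it \textbf{pending} while $y\geq0$.
Black now plays black in a pending bin on each turn, choosing the bin where White just played whenever that bin is pending.
Since no white balls remain, every pending bin satisfies $e\geq2(y+1)\geq2$ after each of his moves, so he always has room to reply.
Each of his moves lowers the sum of $y+1$ over the pending bins, which is initially at most $W+k$.
He therefore needs at most $W+k$ moves.
The two players use at most $(W+1)+2(W+k)\leq B$ black balls up to and including the last of these, so the supply suffices.
\end{proof}

\section{Discussion}

In the non-geometric game with large districts, the stability of the Utility Ghost tie depends on turnout.
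To compare the two regimes, fix $t>0$ and let $k\to\infty$ with $m\geq10k$ and $2k\leq D=o(n)$, so that both vote shares tend to $1/2$.
If $t\geq2/3$, the minority secures a $1/2-o(1)$ share of the seats.
If $t<1/2$, its share is between $3t/4-o(1)$ and $t+o(1)$.
This is not a first-player effect, since in Theorem~\ref{thm.main} the first move only decides a rounding.
The rules treat the two parties alike, yet the limiting votes--seats curve jumps at $1/2$.

We have not determined whether the jump occurs for $1/2\leq t<2/3$, nor whether a single critical turnout separates the two behaviors.
We also do not know the exact size of the jump when $t<1/2$.
Both questions concern the gap between the constants $3$ and $4$ in Theorem~\ref{thm.bounds}.
Part (c) closes this gap only for lopsided electorates as $w\to0$, because Black's cracking strategy needs many spare voters to win back the bins it has seeded.

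As in~\cite{MixonV}, our players know how every resident will vote, and many districts are tied or decided by one vote.
The results should be read as statements about the protocol in this idealized model, and not as forecasts for real elections.
A gray ball can also stand for any evenly split unit of population, such as a divided household.
It would be interesting to know whether requiring districts to have similar numbers of voters, in addition to equal populations, restores stability at every turnout.

\end{document}
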